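# Minimax Classification under Concept Drift: When Moment-Based Uncertainty Sets Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive minimax risk classifiers describe a drifting distribution by constraints on feature expectations. This paper determines how much such a description loses. We consider finite sample spaces and densities bounded relative to a known reference, a setting that includes arbitrary label drift under a fixed instance distribution. Uncertainty sets must contain the current distribution at most time steps under every drift, including drift that reacts to past samples.

With two samples per step, we give a formula for the best attainable width, for every class of rules and every stochastic drift model. Euclidean balls of feature expectations attain this width on average. A matching lower bound holds for sets of any shape at all but a third of the steps, provided the model's forecasts are pointwise precise and away from the boundary. The constants depend only on the density bound.

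For any fixed number $n\ge2$ of samples per step, the time needed to certify a stationary stream is polynomially related to the number of features needed to approximate the class in $L_1$. This time is exponential in the dimension $d$ for parities and $d^{\Omega(1/\varepsilon^2)}$ for halfspaces at small fixed accuracy $\varepsilon$, although both classes are learnable from $O(d/\varepsilon^2)$ samples.

## 1 Introduction

A classifier deployed under concept drift faces a distribution from which it has not yet seen a sample. Its user needs to know its current error probability, and whether another rule would now do much better. An uncertainty set answers both questions if it contains the current distribution and is narrow enough to determine the error of every rule.

Classical bounds for drifting distributions give such sets only if the size of the drift is known (Long, 1999; Mohri & Muñoz Medina, 2012). Adaptive algorithms learn equally well without that knowledge, but their bounds contain the unknown drift (Mazzetto & Upfal, 2023). Online conformal methods need no drift assumption, but they cover observed outcomes rather than distributions (Gibbs & Candès, 2021). Their extensions to hidden states use a model posterior or held-out trajectories (Su et al., 2024; Weisman et al., 2026).

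Álvarez et al. (2022) proposed adaptive minimax risk classifiers (MRCs), which track the expectation of a feature mapping and surround the estimate with error bars. Their computable bound is guaranteed when the error bars dominate the unknown tracking error. This leaves two questions. How narrow can an uncertainty set be if it must stay valid when the drift model is wrong? And are feature expectations the right way to build it?

This paper answers both questions in the bounded-density setting of Section 2. The contributions are as follows:

- For every class of rules and every drift model, we define a width $\omega_t$ by optimizing over feature mappings. With two samples per step, balls of feature expectations attain it on average under the model and remain valid under every drift (Theorem 1).
- The main result is a converse for two samples per step. If the model's forecasts satisfy a regularity condition, every valid method has width at least a constant times $\omega_t$ at two thirds of the steps, in expectation (Theorem 2).
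- For any fixed number $n\ge2$ of samples per step, we characterize the time needed to certify stationary streams, up to a polynomial and a constant factor in accuracy (Theorem 3).
- We obtain information-theoretic separations between learning and certifying for parities and halfspaces. The separation for parities also holds in the classical protocol with one sample per step and a known drift bound (Corollary 4).

Section 2 sets up the problem. Section 3 gives the method and Section 4 its optimality. Section 5 studies the time needed to certify, and Section 6 gives examples.

**Notations:** for functions on a finite set $\mathcal Z$ with reference distribution $\nu$, $\langle f,g\rangle=\mathbb E_\nu\{fg\}$, $\|f\|_q$ is the $L_q(\nu)$ norm, and $(f\otimes g)(z,z')=f(z)g(z')$. Kernels on $\mathcal Z\times\mathcal Z$ are identified with operators on $L_2(\nu)$. They have semidefinite order $\preceq$, inner product $\langle K,L\rangle=\mathbb E_{\nu\times\nu}\{KL\}$, and norm $\|K\|=\langle K,K\rangle^{1/2}$. Recall that $0\preceq K\preceq L$ implies $\|K\|\le\|L\|$. The Euclidean norm of a vector is $|\cdot|$.

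## 2 Preliminaries

This section states the protocol and then describes the uncertainty sets used by MRCs.

### 2.1 Problem formulation

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a finite set of instance-label pairs, and let $\nu$ be a known distribution with full support. Distributions are identified with their densities with respect to $\nu$. For $\Lambda\ge2$, the admissible set $\mathcal P$ is one of the following:

- **Joint drift:** all densities with $0\le p\le\Lambda$. Here $\mathcal N$ denotes the constant functions.
- **Label drift:** all densities with $0\le p\le\Lambda$ and the same instance marginal as $\nu$. Here $\mathcal N$ denotes the functions of $x$ alone.

If $\nu$ has uniform labels and $\Lambda=|\mathcal Y|$, label drift allows every conditional distribution of labels. In both cases $\Pi$ denotes the orthogonal projection onto $\mathcal N^\perp$. It subtracts a conditional expectation, so its norm on $L_1$ and $L_\infty$ is at most $2$. We write
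$$\mathcal C=\{\zeta\in\mathcal N^\perp:\|\zeta\|_\infty\le1\}.$$

Let $\mathcal H$ be a finite class of rules with losses $\ell_h:\mathcal Z\to[0,1]$, such as the 0-1 loss. The risk is $R(h,p)=\langle\ell_h,p\rangle$. We put $\|\zeta\|_{\mathcal H}=\max_h|\langle\ell_h,\zeta\rangle|$ and exclude the trivial case in which this seminorm vanishes on $\mathcal C$. No constant below depends on $|\mathcal Z|$ or $|\mathcal H|$.

At each step $t=1,\dots,T$, a *method* uses the past samples, and possibly private randomness, to announce a set $\mathcal U_t\subseteq\mathcal P$. An *environment* uses the past samples and its own randomness to choose $p_t\in\mathcal P$. Then $n$ independent samples $z_{t,1},\dots,z_{t,n}$ from $p_t$ are revealed. A method is **valid** at level $\alpha$ if
$$\frac1T\sum_{t=1}^T\mathbb P\{p_t\notin\mathcal U_t\}\le\alpha\quad\text{in every environment.}$$
The **width** of a set is $w(\mathcal U)=\sup_{p,p'\in\mathcal U}\|p-p'\|_{\mathcal H}$, with $w(\emptyset)=0$.

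Two samples per step is the smallest useful number. For $n=1$ and $\zeta\in\mathcal C$, drawing $p_t=1\pm\zeta$ with independent signs produces the same data as $p_t\equiv1$. Every valid method therefore has average width at least $(1-2\alpha)\max_{\zeta\in\mathcal C}\|\zeta\|_{\mathcal H}$ on that stationary stream, however large $T$ is.

### 2.2 Minimax risk classifiers

The minimax rule $h_t$ for $\mathcal U_t$ attains $R(\mathcal U_t)=\min_{h\in\mathcal H}\sup_{p\in\mathcal U_t}R(h,p)$. Whenever $p_t\in\mathcal U_t$,
$$R(h_t,p_t)\le R(\mathcal U_t)\le\min_{h\in\mathcal H}R(h,p_t)+w(\mathcal U_t).$$
Thus $R(\mathcal U_t)$ is a computable bound on the error, and the width is a computable bound on the excess error.

A **moment ball** for a feature mapping $\Phi:\mathcal Z\to\mathbb R^m$ is a set
$$\{p\in\mathcal P:|\mathbb E_p\Phi-\widehat\tau|\le r\}.$$
It is the Euclidean counterpart of the boxes of Álvarez et al. (2022), and a maximum mean discrepancy ball in the sense of Staib & Jegelka (2019). Let $K_\Phi(z,z')=\Phi(z)^{\mathsf T}\Phi(z')$, so that $\|K_\Phi\|$ is the Frobenius norm of $\mathbb E_\nu\{\Phi\Phi^{\mathsf T}\}$. The approximation error of $\Phi$ is
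$$a(\Phi)=\max_{h\in\mathcal H}\ \min_{|\mu|\le1,\ g\in\mathcal N}\|\ell_h-\mu^{\mathsf T}\Phi-g\|_1 .$$
Linear programming duality gives $\min_{g\in\mathcal N}\|f-g\|_1=\max_{\zeta\in\mathcal C}\langle f,\zeta\rangle$. Exchanging the minimum over $\mu$ with the maximum over $\zeta$ then gives
$$a(\Phi)=\max_{\zeta\in\mathcal C}\Big\{\|\zeta\|_{\mathcal H}-\langle K_\Phi,\zeta\otimes\zeta\rangle^{1/2}\Big\}.\tag{1}$$
Since $(p-p')/\Lambda\in\mathcal C$ for $p,p'\in\mathcal P$, a moment ball of radius $r$ satisfies
$$w\le\Lambda\,a(\Phi)+2r.\tag{2}$$

## 3 Methodology of calibrated MRCs

This section first gives an algorithm that sets the radius of a moment ball from data. It then shows how a drift model determines the features.

**Algorithm 1: Calibrated moment balls** ($n\ge2$)

Set $\theta=3\Lambda T$ and $W_1=T$. For $t=1,\dots,T$:

1. From the past samples, choose a forecast $\widehat p_t\in\mathcal P$, a feature mapping $\Phi_t$, and a scale $s_t>0$ with $\|K_{\Phi_t}\|\le s_t^2\sqrt T$.
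2. Set $\widehat\tau_t=\mathbb E_{\widehat p_t}\Phi_t$ and $\lambda_t^2=\theta/W_t+\theta/T$.
3. Announce the moment ball for $\Phi_t$ with center $\widehat\tau_t$ and radius $s_t\lambda_t\sqrt{2/\alpha}$.
4. Compute $D_t=(\Phi_t(z_{t,1})-\widehat\tau_t)^{\mathsf T}(\Phi_t(z_{t,2})-\widehat\tau_t)/s_t^2$.
5. Set $W_{t+1}=1+W_t\max\{1-D_t/\theta,\,1/2\}$.

The calibration combines known ideas and serves here as a tool. Estimating a squared error from paired residuals follows Robins & van der Vaart (2006), Lee & Barber (2021), and Johnson et al. (2024). The recursion has the Shiryaev–Roberts form (Roberts, 1966), and its analysis telescopes as in Gibbs & Candès (2021).

### 3.1 Multidimensional adaptation of the features

A **drift model** $\mathsf M$ is any environment known to the method. For example, its statistical characteristics may follow dynamical systems of different orders and speeds. Define
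$$\bar p_t=\mathbb E_{\mathsf M}\{p_t\mid\text{past samples}\},\qquad\Sigma_t=\mathbb E_{\mathsf M}\{(p_t-\bar p_t)\otimes(p_t-\bar p_t)\mid\text{past samples}\}.$$
On histories that are impossible under $\mathsf M$, set $\bar p_t=1$ and $\Sigma_t=0$. The **certifiable width** is
$$\omega_t=\inf_\Phi\left\{a(\Phi)+\sqrt{\frac{\langle K_\Phi,\Sigma_t\rangle+\|K_\Phi\|/\sqrt T}{\alpha}}\right\},\tag{3}$$
where $\Phi$ ranges over feature mappings of any length.

The three terms measure how well the features represent the class, how well their expectations can be forecast, and how costly that forecast is to verify. By (1), $\omega_t>0$.

The constraint $a(\Phi)\le\varepsilon$ says that each $\ell_h$ is within $L_1$ distance $\varepsilon$ of $f_h+\mathcal N$ for some $f_h$ with $f_h\otimes f_h\preceq K_\Phi$. Hence (3) is a scalar search over semidefinite programs of size polynomial in $|\mathcal Z|$ and $|\mathcal H|$.

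### 3.2 Performance guarantees

**Theorem 1.** Let $n\ge2$ and $\alpha\in(0,1)$. For any choices in step 1, Algorithm 1 is valid at level $\alpha$, and in every environment
$$\frac1T\sum_{t=1}^T\mathbb E\lambda_t^2\le12\Lambda+\frac1T\sum_{t=1}^T\mathbb E\,\frac{|\mathbb E_{p_t}\Phi_t-\widehat\tau_t|^2}{s_t^2}.\tag{4}$$
Given a drift model $\mathsf M$, take $\widehat p_t=\bar p_t$, $s_t=2\sqrt\alpha\,\omega_t$, and any $\Phi_t$ that attains (3) within a factor $2$. Then
$$\frac1T\sum_{t=1}^T\mathbb E_{\mathsf M}\,\frac{w(\mathcal U_t)}{\omega_t}\le17\Lambda .\tag{5}$$

*Proof.* See Appendix A. ∎

The drift model affects only the width. If the model is wrong, the sets remain valid, and (4) bounds their radii by the actual tracking error.

## 4 Optimality of moment balls

This section gives the converse to (5). We call step $t$ **regular** if, for every $z\in\mathcal Z$,
$$\frac1\Lambda\le\bar p_t(z)\le\Lambda-\frac1\Lambda\qquad\text{and}\qquad\Sigma_t(z,z)\le\frac1{32\Lambda^2\log(100T)}.\tag{6}$$

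For binary label drift with uniform reference labels and $\Lambda=2$, the first condition says that the forecast label probabilities lie in $[1/4,3/4]$. The second asks only for logarithmic precision. If some forecast $\tilde p_t$ has $\mathbb E_{\mathsf M}\|p_t-\tilde p_t\|_\infty^2\le\delta$, Markov's inequality shows that it fails with probability at most $32\Lambda^2\delta\log(100T)$.

**Theorem 2.** Let $n=2$ and $\alpha\le1/16$. For every class $\mathcal H$, every drift model $\mathsf M$, and every method that is valid at level $\alpha$,
$$\frac1T\sum_{t=1}^T\mathbb P_{\mathsf M}\Big\{t\text{ is regular and }w(\mathcal U_t)<\frac{\omega_t}{45\Lambda}\Big\}\le\frac13 .$$
In particular, if all steps are almost surely regular under $\mathsf M$, then
$$\frac1{68\Lambda}\ \le\ \inf_{\text{valid methods}}\ \frac1T\sum_{t=1}^T\mathbb E_{\mathsf M}\,\frac{w(\mathcal U_t)}{\omega_t}\ \le\ 17\Lambda ,$$
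and moment balls achieve the upper bound.

*Proof.* See Appendix B. ∎

The competing method may know $\mathsf M$ and use unlimited computation. It may announce Wasserstein balls, divergence balls, discrepancy balls, or nonconvex sets. Under the stated conditions, none of these improves on moment balls by more than a factor $O(\Lambda^2)$. That factor is independent of the class, the drift model, the horizon, and the level. For binary label drift with $\Lambda=2$ it is an absolute constant.

The closest earlier lower bound is that of Lee & Barber (2021). It concerns intervals for a conditional mean at a random instance from i.i.d. data, and it is governed by an effective support size. The minimax bounds for drift (e.g., Mazzetto & Upfal, 2023) concern the error of an estimator over a family of drifts. Theorem 2 instead gives the simultaneous width that can be certified for each class and each model.

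**Remark.** The proof has two steps. First, convex duality shows that if no feature mapping is good, there is a bounded random perturbation that changes some risk substantially and whose covariance is nearly dominated by $\Sigma_t/\alpha$. Second, this perturbation is hidden inside an environment that reproduces the model's mean and, approximately, its covariance. The difficulty is that the complementary covariance must be realized by *bounded* functions, so that the result is a distribution. We do this with a sine transform of a Gaussian field. The device is related to rounding arguments for Grothendieck's inequality (Krivine, 1979; Charikar & Wirth, 2004).

## 5 Time needed to certify

This section shows that features also govern certification for larger $n$. No drift model or regularity condition is involved. From here on $\alpha=1/16$.

Let $T_n(\varepsilon)$ be the least horizon at which some valid method has $\frac1T\sum_t\mathbb E\,w(\mathcal U_t)\le\varepsilon$ on every stationary stream $p_t\equiv p\in\mathcal P$. Let $m(\varepsilon)$ be the least dimension of a linear space $\mathcal S$ such that every $\ell_h$ is within $L_1$ distance $\varepsilon$ of $\mathcal S+\mathcal N$.

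**Theorem 3.** There is an absolute constant $C$ such that, for every class $\mathcal H$, every $n\ge2$, and all $\varepsilon,u\in(0,1]$,
$$\frac{e^{-nu^2}}5\,m\Big(\frac{4\varepsilon}u\Big)\ <\ T_n(\varepsilon)\ \le\ 1+\frac{C\Lambda^4}{\varepsilon^6}\,m\Big(\frac\varepsilon{8\Lambda}\Big)^3 .$$
Moment balls with a fixed feature mapping achieve the upper bound. The lower bound holds even for methods that are valid only on sequences $p_1,\dots,p_T$ fixed in advance.

*Proof.* See Appendix C. ∎

With $u=1$, the theorem says that if any method certifies width $\varepsilon$ in $T$ steps, then $5e^nT$ features approximate the class within $4\varepsilon$. With $u=n^{-1/2}$, it says that $5eT$ features approximate the class within $4\sqrt n\,\varepsilon$.

Similar dualities between approximation and hard distributions appear in statistical query learning (Dachman-Soled et al., 2015; Diakonikolas et al., 2021) and in local privacy (Edmonds et al., 2020). Those results restrict the algorithm's access to the data. Here the method sees all the data, and the obstacle is only that the distribution could have changed.

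## 6 Examples

This section considers label drift with $\mathcal Y=\{\pm1\}$, the 0-1 loss, uniform $\nu$, and $\Lambda=2$. Densities have the form $p=1+y\eta(x)$ with $|\eta|\le1$.

**Characteristics that drift at different rates.** Let $|\mathcal X|=m$, and let $\mathcal H$ contain all labelings. Suppose that, given the past, the values $\eta_t(x)$ are uncorrelated with standard deviations $\sigma_x$ of average $\bar\sigma>0$. Then
$$\omega_t\asymp\bar\sigma+\min\{1,(m/T)^{1/4}\}.$$
For the upper bound, take either $\Phi=0$ or
$$\Phi_j(x,y)=y\,\mathbb 1\{x=j\}\sqrt{2m\bar\sigma/(\sigma_j+\bar\sigma)}.$$
These features have $\langle K_\Phi,\Sigma_t\rangle\le2\bar\sigma^2$ and $\|K_\Phi\|\le2\sqrt m$. They have $a(\Phi)=0$ by (1) and the Cauchy–Schwarz inequality. For the lower bound, average (1) over $\zeta=y\eta(x)$ with independent signs, once with $|\eta(x)|=\sigma_x$ and once with $|\eta(x)|=\min\{1,(m/T)^{1/4}\}$.

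These features weight each characteristic by its own uncertainty. Equal weights would replace $\bar\sigma$ by the root mean square of the $\sigma_x$, which can be $\sqrt m$ times larger.

**Learning versus certifying.** On $\mathcal X=\{\pm1\}^d$, signed parities and halfspaces both have VC dimension $d+1$. A stationary stream can therefore be learned to excess error $\varepsilon$ in $O(d/\varepsilon^2)$ steps.

**Corollary 4.**

1. For parities and $n\ge2$, $T_n(\varepsilon)>2^{d/2}/5$ whenever $\varepsilon\le\frac14\min\{1,\sqrt{d/(3n)}\}$.
2. For halfspaces, $n\ge2$, and odd $k\le d$, $T_n\big(1/(6\sqrt k)\big)>\binom dk e^{-n}/5$.
3. Consider parities with $n=1$. Require validity only for fixed sequences with $\|p_{t+1}-p_t\|_\infty\le\Delta$, where $\Delta\le1$ is known. If $5/\Delta\le T\le2^{d/2}/5$, the average expected width on the stream $p_t\equiv1$ is at least $\frac1{50}\min\{1,(d\Delta)^{1/3}\}$.

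The first two bounds also hold for methods that announce only a rule and a nonnegative bound on its excess error, correct at an expected fraction $1-\alpha$ of the steps.

*Proof.* See Appendix C. ∎

The third statement applies to the classical drift model. The algorithm of Mazzetto & Upfal (2023) has error of order nearly $\sqrt{d/T}$ on a stationary stream. For parities, no valid set can report an improvement over the worst-case rate $(d\Delta)^{1/3}$ before exponentially many steps.

## 7 Conclusion

With two samples per step and bounded densities, formula (3) gives the best width that can be certified under any regular drift model, and moment balls attain it. For any fixed $n\ge2$, the number of features needed to approximate a class determines, up to a polynomial, how long certification of a stationary stream takes.

Theorem 2 is proved only for $n=2$ and at steps satisfying (6). Its proof also uses validity against environments that react to past samples. A constant-factor characterization for general $n$, or for nonreactive environments, remains open.

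## References

Álvarez, V., Mazuelas, S., and Lozano, J. A. Minimax classification under concept drift with multidimensional adaptation and performance guarantees. *ICML*, 2022.

Charikar, M. and Wirth, A. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.

Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.

Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

Gibbs, I. and Candès, E. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

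Johnson, D. D., Tarlow, D., Duvenaud, D., and Maddison, C. J. Experts don't cheat: learning what you don't know by predicting pairs. *ICML*, 2024.

Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.

Krivine, J.-L. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 1979.

Lee, Y. and Barber, R. F. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.

Long, P. M. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.

Mazzetto, A. and Upfal, E. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

Mohri, M. and Muñoz Medina, A. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

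Roberts, S. W. A comparison of some control chart procedures. *Technometrics*, 1966.

Robins, J. and van der Vaart, A. Adaptive nonparametric confidence sets. *Annals of Statistics*, 2006.

Staib, M. and Jegelka, S. Distributionally robust optimization and generalization in kernel methods. *NeurIPS*, 2019.

Su, X., Zhou, Z., and Luo, R. Adaptive conformal inference by particle filtering under hidden Markov models. arXiv:2411.01558, 2024.

Weisman, O., Shlezinger, N., and Laufer-Goldshtein, B. Conformalized Kalman filters for state estimation with trustworthy confidence regions. arXiv:2609.27506, 2026.

## Appendix A. Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the past samples and $p_t$. Put $\Psi=\Phi_t/s_t$, so that $\|K_\Psi\|\le\sqrt T$, and let
$$q_t=|\mathbb E_{p_t}\Psi-\mathbb E_{\widehat p_t}\Psi|^2=\langle K_\Psi,(p_t-\widehat p_t)\otimes(p_t-\widehat p_t)\rangle .$$

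**Moments of $D_t$.** The two samples are conditionally independent, so $\mathbb E_tD_t=q_t$. Moreover, $\mathbb E_tD_t^2$ is the squared Frobenius norm of the second-moment matrix of one residual. Hence $\mathbb E_tD_t^2\le(q_t+\|\Gamma\|_F)^2$, where $\Gamma$ is the covariance matrix of $\Psi$ under $p_t$.

Since $\Gamma\preceq\Lambda\mathbb E_\nu\{\Psi\Psi^{\mathsf T}\}$, we have $\|\Gamma\|_F\le\Lambda\sqrt T$. Since $\|p_t-\widehat p_t\|_2^2\le\|p_t\|_2^2+\|\widehat p_t\|_2^2\le2\Lambda$, we have $q_t\le2\Lambda\sqrt T$. Thus $x_t=D_t/\theta$ satisfies
$$\mathbb E_tx_t=q_t/\theta\ge0,\qquad\mathbb E_tx_t^2\le1/T.$$

The factor $m_t=\max\{1-x_t,1/2\}$ satisfies
$$m_t\le1-x_t+x_t^2,\qquad\log m_t\ge-x_t-x_t^2.\tag{7}$$
The first inequality holds because $1-x+x^2\ge3/4$. For the second, $\log(1-x)+x+x^2$ is minimized on $(-\infty,1/2]$ at $x=0$, and $\log2\le3/4$ covers $x>1/2$.

**Validity.** The function $f(v)=T\log(1+v/T)$ is concave and nonnegative for $v\ge0$. It satisfies $f'(W_t)(1+W_t/T)=1$ and $W_tf'(W_t)=\theta/\lambda_t^2$. By (7),
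$$\mathbb E_tf(W_{t+1})-f(W_t)\le f'(W_t)\Big(1+\frac{W_t}T-\frac{W_tq_t}\theta\Big)=1-\frac{q_t}{\lambda_t^2}.$$
Summing gives $\sum_t\mathbb E\{q_t/\lambda_t^2\}\le T+f(T)\le2T$. We have $p_t\notin\mathcal U_t$ exactly when $q_t/\lambda_t^2>2/\alpha$, so Markov's inequality gives validity.

**Proof of (4).** Since $W_tm_t=W_{t+1}-1$, we have $\log W_{t+1}-\log(W_tm_t)\ge1/W_{t+1}$. Summing and using (7),
$$\sum_{t=1}^T\frac1{W_t}\le\frac1T+\log\frac{W_T}T+\sum_{t<T}(x_t+x_t^2).$$
Again by (7), $\mathbb EW_{t+1}+T\le(1+1/T)(\mathbb EW_t+T)$. Hence $\mathbb EW_T\le2eT$, and Jensen's inequality gives $\mathbb E\log(W_T/T)\le2$. It follows that $\sum_t\mathbb E\{1/W_t\}\le3+\sum_t\mathbb Eq_t/\theta$. Therefore $\sum_t\mathbb E\lambda_t^2\le4\theta+\sum_t\mathbb Eq_t$, which is (4).

**Proof of (5).** The stated choices give
$$a(\Phi_t)\le2\omega_t,\qquad\langle K_{\Phi_t},\Sigma_t\rangle+\|K_{\Phi_t}\|/\sqrt T\le s_t^2.$$
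So they are allowed in step 1, and $\mathbb E_{\mathsf M}q_t\le1$. By (2), $w(\mathcal U_t)/\omega_t\le2\Lambda+4\sqrt2\,\lambda_t$. By (4) and Jensen's inequality, the expected average of the right side is at most $2\Lambda+4\sqrt{2(1+12\Lambda)}$. This is at most $17\Lambda$ for $\Lambda\ge2$. ∎

## Appendix B. Proof of Theorem 2

**Lemma B.1.** Let $\Sigma\succeq0$ and $\varepsilon,\delta>0$. At least one of the following holds:

1. There are a random $\zeta\in\mathcal C$ with $\|\zeta\|_{\mathcal H}\ge\varepsilon$ and a kernel $E\succeq0$ with $\|E\|\le\delta$ such that $\mathbb E\{\zeta\otimes\zeta\}\preceq\Sigma+E$.
2. There is a feature mapping with $a(\Phi)\le\varepsilon$ and $\langle K_\Phi,\Sigma\rangle+\delta\|K_\Phi\|\le\varepsilon^2$.

*Proof.* Let $\mathcal C_\varepsilon=\{\zeta\in\mathcal C:\|\zeta\|_{\mathcal H}\ge\varepsilon\}$. If this set is empty, $\Phi=0$ satisfies statement 2 by (1). Otherwise, consider two sets of symmetric kernels:
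$$\mathcal A=\operatorname{conv}\{\zeta\otimes\zeta:\zeta\in\mathcal C_\varepsilon\},\qquad\mathcal B=\{\Sigma+E-F:\ E,F\succeq0,\ \|E\|\le\delta\}.$$
Both are convex, $\mathcal A$ is compact, and $\mathcal B$ is closed. If they intersect, statement 1 holds.

If they do not, some symmetric $K\ne0$ has $\min_{\mathcal A}\langle K,\cdot\rangle>\sup_{\mathcal B}\langle K,\cdot\rangle$. Finiteness of the supremum forces $K\succeq0$. The supremum is then $\langle K,\Sigma\rangle+\delta\|K\|>0$. Rescale $K$ so that this value is $\varepsilon^2$, and factor $K=K_\Phi$.

For $\zeta\in\mathcal C_\varepsilon$, the function $\varepsilon\zeta/\|\zeta\|_{\mathcal H}$ is also in $\mathcal C_\varepsilon$. Hence $\langle K,\zeta\otimes\zeta\rangle\ge\|\zeta\|_{\mathcal H}^2$. Every other $\zeta\in\mathcal C$ has $\|\zeta\|_{\mathcal H}<\varepsilon$. So (1) gives $a(\Phi)\le\varepsilon$. ∎

**Lemma B.2.** Let $\alpha\le1/16$ and $v=1/(32\log(100T))$. Let $S,E\succeq0$ satisfy $\Pi S\Pi=S$, $\max_zS(z,z)\le v$, and $\|E\|\le1/\sqrt T$. Let $\zeta\in\mathcal C$ be random with $\alpha\mathbb E\{\zeta\otimes\zeta\}\preceq S+E$. Then there is a centered random $\xi\in\mathcal C$ such that:

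1. The law of $\xi$ is a mixture that gives weight $8\alpha$ to the law of $\pm\zeta/30$, with an independent uniform sign.
2. $\|\mathbb E\{\xi\otimes\xi\}-S\|\le1/(25\sqrt T)$.

*Proof.* Put $\kappa=1/30$, $\beta=8\alpha\le1/2$, and $B=\mathbb E\{\zeta\otimes\zeta\}$. Note that $v\le1/147$.

**Splitting.** Let $M=S+E$, with pseudoinverse $M^+$. Almost surely $\zeta$ lies in the range of $M$. Hence $\zeta=\zeta_1+\zeta_2$, where $\zeta_1=SM^+\zeta$ and $\zeta_2=EM^+\zeta$. From $\alpha B\preceq M$ and $S\preceq M$ we get
$$\alpha\mathbb E\{\zeta_1\otimes\zeta_1\}\preceq SM^+S\preceq S.$$
Likewise $\alpha\mathbb E\{\zeta_2\otimes\zeta_2\}\preceq E$.

Let $(G_1,G_2)$ be centered, jointly Gaussian functions with the same joint second moments as $\kappa\sqrt\beta\,(\zeta_1,\zeta_2)$. Their covariance kernels satisfy
$$A_1\preceq8\kappa^2S,\qquad A_2\preceq8\kappa^2E,$$
and $G_1+G_2$ has covariance $\kappa^2\beta B$. Writing $G_2=(G_1+G_2)-G_1$ and using $B(z,z)\le1$ gives
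$$A_2(z,z)\le2\kappa^2\beta+16\kappa^2v\le2\kappa^2.\tag{8}$$

**A bounded substitute for $G_2$.** Define
$$J(z)=\kappa\exp\Big(\frac{A_2(z,z)}{2\kappa^2}\Big)\sin\frac{G_2(z)}\kappa .$$
By (8), $|J|\le e\kappa$. For centered, jointly Gaussian scalars $g,g'$,
$$\mathbb E\{g'\sin g\}=e^{-\mathbb Eg^2/2}\,\mathbb E\{gg'\},\qquad\mathbb E\{\sin g\sin g'\}=e^{-(\mathbb Eg^2+\mathbb Eg'^2)/2}\sinh\mathbb E\{gg'\}.$$
Consequently,
$$\mathbb E\{G_1\otimes J\}=\mathbb E\{G_1\otimes G_2\},\qquad\mathbb E\{J(z)J(z')\}=\kappa^2\sinh\frac{A_2(z,z')}{\kappa^2}.$$
By (8), the argument of $\sinh$ lies in $[-2,2]$, where $|\sinh x|\le2|x|$. Hence $\|\mathbb E\{J\otimes J\}\|\le2\|A_2\|$.

**Cancellation.** Since $16\kappa^2\le1$, we have $S-2A_1\succeq0$. Let $G_0$ be an independent centered Gaussian function with this covariance, and set $V=G_0+G_1-J$. With $X=\mathbb E\{G_1\otimes G_2+G_2\otimes G_1\}$,
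$$\mathbb E\{V\otimes V\}=S-A_1-X+\mathbb E\{J\otimes J\},\qquad\kappa^2\beta B=A_1+A_2+X.$$
Adding the two identities gives
$$\|\kappa^2\beta B+\mathbb E\{V\otimes V\}-S\|\le3\|A_2\|\le\frac{24\kappa^2}{\sqrt T}\le\frac{0.027}{\sqrt T}.\tag{9}$$

**Clipping.** Let $\tilde V=V/\sqrt{1-\beta}$. Let $V^c$ be its pointwise clipping to $[-1/2,1/2]$, and let $r=\tilde V-V^c$. The Gaussian function $G=G_0+G_1$ has pointwise variance at most $v$. Since $\sqrt2\,(1/4+e\kappa)<1/2$, we have $|r|\le\sqrt2\,(|G|-1/4)_+$.

A standard normal $g$ satisfies $\mathbb E(|g|-b)_+^2\le e^{-b^2/2}$ for $b\ge0$. Therefore
$$\rho^2:=\max_z\mathbb E\,r(z)^2\le2v\,e^{-1/(32v)}\le\frac1{7350\,T}.$$
By the Cauchy–Schwarz inequality and $|V^c|\le1/2$, the kernels $\mathbb E\{\tilde V\otimes\tilde V\}$ and $\mathbb E\{V^c\otimes V^c\}$ differ entrywise by at most $\rho+\rho^2\le0.012/\sqrt T$.

Let $\xi_0$ equal $\kappa\zeta$ with probability $\beta$ and $V^c$ otherwise, multiplied in both cases by an independent uniform sign. The last bound and (9) give $\|\mathbb E\{\xi_0\otimes\xi_0\}-S\|\le1/(25\sqrt T)$.

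Finally, set $\xi=\Pi\xi_0$. Then $\xi\in\mathcal C$ because $\|\xi_0\|_\infty\le1/2$. The projection fixes $\zeta$ and $S$ and does not increase kernel norms, so both statements hold. ∎

**Proof of Theorem 2.** We construct an environment $\mathsf Q$ whose samples are almost indistinguishable from those of $\mathsf M$.

At a step that is not regular, $\mathsf Q$ draws $p_t$ from its conditional law under $\mathsf M$ given the past samples.

At a regular step, apply Lemma B.1 with $\Sigma=\Sigma_t/\alpha$, $\delta=1/(\alpha\sqrt T)$, and $\varepsilon=\omega_t/3$. Its second statement would give $\omega_t\le2\varepsilon$, which is false. So there are a random $\zeta\in\mathcal C$ and a kernel $E\succeq0$ with
$$\|\zeta\|_{\mathcal H}\ge\omega_t/3,\qquad\|E\|\le1/\sqrt T,\qquad\alpha\mathbb E\{\zeta\otimes\zeta\}\preceq\Sigma_t+E\preceq\Lambda^2\Sigma_t+E.$$
Since $p_t-\bar p_t\in\mathcal N^\perp$, we have $\Pi\Sigma_t\Pi=\Sigma_t$. Together with (6), this lets us apply Lemma B.2 with $S=\Lambda^2\Sigma_t$. The environment $\mathsf Q$ draws the resulting $\xi$ afresh and sets $p_t=\bar p_t+\xi/\Lambda$. This lies in $\mathcal P$ by (6).

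**The sample laws are close.** Given the past samples, the density of $(z_{t,1},z_{t,2})$ under $\mathsf M$ is $\bar p_t\otimes\bar p_t+\Sigma_t$. At a regular step this density is everywhere at least $(146/147)\Lambda^{-2}$. Under $\mathsf Q$ the density is $\bar p_t\otimes\bar p_t+\Lambda^{-2}\mathbb E\{\xi\otimes\xi\}$. The conditional $\chi^2$ divergence of $\mathsf Q$ from $\mathsf M$ is thus at most
$$\frac1{625\,T\Lambda^4}\cdot\frac{147\Lambda^2}{146}\le\frac1{2400\,T}.$$
At other steps it is zero. The Kullback–Leibler divergence is at most the $\chi^2$ divergence. By the chain rule and Pinsker's inequality, the two laws of the whole sample sequence are within total variation distance $1/\sqrt{4800}<1/12$.

**Narrow sets miss under $\mathsf Q$.** Let $F_t$ be the event that $t$ is regular and $w(\mathcal U_t)<\omega_t/(45\Lambda)$. It depends only on the past samples and the method's randomness.

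The two densities $\bar p_t\pm\zeta/(30\Lambda)$ are at $\|\cdot\|_{\mathcal H}$ distance at least $\omega_t/(45\Lambda)$. On $F_t$, at most one of them belongs to $\mathcal U_t$. Hence
$$\mathbb P_{\mathsf Q}\{p_t\notin\mathcal U_t\}\ge4\alpha\,\mathbb P_{\mathsf Q}(F_t).$$
Validity gives $\frac1T\sum_t\mathbb P_{\mathsf Q}(F_t)\le1/4$. Therefore $\frac1T\sum_t\mathbb P_{\mathsf M}(F_t)\le1/4+1/12=1/3$.

If all steps are regular, the expected average of $w(\mathcal U_t)/\omega_t$ is at least $\frac23\cdot\frac1{45\Lambda}\ge\frac1{68\Lambda}$. The upper bound is (5). ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

The next lemma is an instance of the second-moment method (Ingster & Suslina, 2003).

**Lemma C.1.** Let $\zeta\in\mathcal C$ be random with $\|\zeta\|_{\mathcal H}\ge\varepsilon_0$ and $\|\mathbb E\{\zeta\otimes\zeta\}\|^2\le1/m$. Partition the steps into blocks. For each block, let $\mathsf Q$ independently draw $\zeta$ and a uniform sign $s$, and use $p_t=1+\phi_ts\zeta$ with fixed amplitudes $\phi_t\in[0,1]$. Suppose that:

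- $n\sum\phi_t^2\le b$ in every block;
- $Te^b\le m/5$;
- $\phi_t=u$ for at least $\gamma T$ steps.

Then any method that is valid at level $1/16$ under $\mathsf Q$ and under $p_t\equiv1$ has average expected width at least $(3\gamma/4-1/8)u\varepsilon_0$ under $p_t\equiv1$.

*Proof.* Let $\mathsf P$ denote the stream $p_t\equiv1$. Let $(\tilde s,\tilde\zeta)$ be an independent copy of $(s,\zeta)$, and put $c=\langle\zeta,\tilde\zeta\rangle\in[-1,1]$. Then $\mathbb Ec^2\le1/m$. The $\chi^2$ divergence of one block is
$$\mathbb E\prod_t(1+\phi_t^2s\tilde sc)^n-1\le\mathbb E\cosh(bc)-1\le(\cosh b-1)\,\mathbb Ec^2\le e^b/m .$$
There are at most $T$ independent blocks, so the total $\chi^2$ divergence is at most $e^{1/5}-1<1/4$. The total variation distance is therefore at most $1/4$.

Let $F_t=\{1\in\mathcal U_t,\ w(\mathcal U_t)<u\varepsilon_0\}$. If $\phi_t=u$, then $F_t$ implies $p_t\notin\mathcal U_t$ under $\mathsf Q$. For these steps,
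$$\mathbb P_{\mathsf P}\{w(\mathcal U_t)\ge u\varepsilon_0\}\ge\tfrac34-\mathbb P_{\mathsf P}\{1\notin\mathcal U_t\}-\mathbb P_{\mathsf Q}\{p_t\notin\mathcal U_t\}.$$
Sum over these steps and use validity twice. ∎

With blocks of one step and $\phi_t=u$, the lemma gives average width at least $5u\varepsilon_0/8$. Hence any $\zeta$ as in the lemma yields
$$T_n(u\varepsilon_0/2)>me^{-nu^2}/5.\tag{10}$$
The environment $\mathsf Q$ is a mixture of fixed sequences, so only validity on fixed sequences is used.

**Lower bound in Theorem 3.** Let $\varepsilon_0=2\varepsilon/u$ and $m=m(2\varepsilon_0)$. We may assume $m\ge1$. Apply Lemma B.1 with $\Sigma=0$, accuracy $\varepsilon_0$, and $\delta=m^{-1/2}$.

Suppose its second statement holds. Then the $m$-th largest eigenvalue of $\mathbb E_\nu\{\Phi\Phi^{\mathsf T}\}$ is at most $\|K_\Phi\|/\sqrt m\le\varepsilon_0^2$. Keeping only the first $m-1$ principal components changes each $\mu^{\mathsf T}\Phi$ with $|\mu|\le1$ by at most $\varepsilon_0$ in $L_2$, and hence in $L_1$. This gives $m(2\varepsilon_0)\le m-1$, a contradiction. So the first statement holds, and (10) is the claimed bound.

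**Upper bound in Theorem 3.** Let $\varepsilon_0=\varepsilon/(8\Lambda)$ and $m=m(\varepsilon_0)$. If $m=0$, then $w(\mathcal P)\le\Lambda\varepsilon_0\le\varepsilon$, and one step suffices.

Otherwise, replace the approximating space $\mathcal S$ by $\Pi\mathcal S$, and write $\ell_h=f_h+g_h+r_h$ with $f_h\in\mathcal S$, $g_h\in\mathcal N$, and $\|r_h\|_1\le\varepsilon_0$. Then $f_h=\Pi\ell_h-\Pi r_h$ and $\|\Pi\ell_h\|_\infty\le1$, so $\|f_h\|_1\le3$.

By Auerbach's lemma, $\mathcal S$ has a basis $(e_j)$ with $\|e_j\|_1=1$ in which every $f\in\mathcal S$ has coefficients bounded by $\|f\|_1$. The set $A=\{z:\sum_j|e_j(z)|\le m/\varepsilon_0\}$ has $\nu(A^c)\le\varepsilon_0$. Therefore
$$\|f_h\mathbb 1_{A^c}\|_1\le3\varepsilon_0,\qquad\|f_h\mathbb 1_A\|_2^2\le\|f_h\mathbb 1_A\|_\infty\|f_h\|_1\le L:=9m/\varepsilon_0 .$$
Let $\Phi$ be $\sqrt L$ times an orthonormal basis of $\{f\mathbb 1_A:f\in\mathcal S\}$. Then $a(\Phi)\le4\varepsilon_0$ and $\|K_\Phi\|\le L\sqrt m$.

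Run Algorithm 1 with this $\Phi$ and $s_t^2=s^2=L\sqrt{m/T}$. For $t\ge2$, let $\widehat\tau_t$ be the Euclidean projection of the past empirical mean of $\Phi$ onto the convex set $\{\mathbb E_p\Phi:p\in\mathcal P\}$. Let $\widehat\tau_1$ be any point of that set.

On a stationary stream, the expected squared forecast error is at most $2\Lambda L$ by Bessel's inequality. For $t\ge2$ it is also at most $\Lambda Lm/(t-1)$. It is therefore at most $2\Lambda L\sqrt{m/t}$, whose average over $t$ is at most $4\Lambda s^2$.

By (4), the average of $\mathbb E\lambda_t^2$ is at most $16\Lambda$. By (2), the average expected width is at most $\varepsilon/2+8\sqrt{32\Lambda}\,s$. Since $s^2=72\Lambda m^{3/2}/(\varepsilon\sqrt T)$, this is at most $\varepsilon$ once $T\ge C\Lambda^4m^3/\varepsilon^6$. ∎

**Proof of Corollary 4.** The functions $\zeta_I(x,y)=y\prod_{i\in I}x_i$ are orthonormal and belong to $\mathcal C$. A uniform draw from $m$ of them has $\|\mathbb E\{\zeta\otimes\zeta\}\|^2=1/m$.

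*Statement 1.* For parities, $\|\zeta_I\|_{\mathcal H}=1/2$. Use (10) with $m=2^d$ and $u=\min\{1,\sqrt{d/(3n)}\}$, and note that $e^{1/3}<\sqrt2$.

*Statement 2.* Following Kalai et al. (2008), compare a parity with the majority of the same $k$ coordinates. Their absolute correlation is $2^{1-k}\binom{k-1}{(k-1)/2}\ge1/\sqrt{2k}$ (O'Donnell, 2014, Section 5.3). So $\|\zeta_I\|_{\mathcal H}\ge1/(3\sqrt k)$ when $|I|=k$. Use (10) with $m=\binom dk$ and $u=1$.

*Statement 3.* Let $u=\frac14\min\{1,(d\Delta)^{1/3}\}$ and $l=\lceil u/\Delta\rceil$. Use blocks of length $4l$, truncating the last one. The amplitude at position $i$ of a block is $u\min\{1,\,i/l,\,(4l-i)/l\}$.

Consecutive densities then differ by at most $\Delta$. Since $4l\le5/\Delta\le T$, at least $2/5$ of the steps have amplitude $u$. In each block the squared amplitudes sum to at most $4lu^2\le d/16+1/4\le(d/2)\log2$. Lemma C.1 with $m=2^d$ and $\varepsilon_0=1/2$ gives average width at least $7u/80$, which exceeds the claimed bound.

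*Excess-error bounds.* Under the environment used for (10), the sign at step $t$ is independent of $\zeta$ and of the method's announcement. Given the announcement, the rule therefore has risk at least $1/2$ with probability at least $1/2$. The class is closed under negation, so its best risk is at most $1/2-u\varepsilon_0$.

The announced bound can thus be below $u\varepsilon_0$ at an expected fraction at most $2\alpha$ of the steps under $\mathsf Q$. Under $\mathsf P$ this fraction is at most $2\alpha+1/4=3/8$. This gives (10) again. ∎
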